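# The doubly-nonparametric GAM estimator can converge more slowly than any power of $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly-nonparametric estimator for generalized additive models is known to be efficient when covariates and responses are bounded. It is shown that boundedness cannot be dropped. In a correctly specified Poisson log-linear model with a normal covariate and positive slope, the estimated coefficients converge at the rate $(\log n)^{-1/2}\exp(-c\sqrt{\log n})$, and their limit distribution is found. For count responses with the log link and a fixed basis, under moment and regularity conditions, the estimator is efficient if and only if the upper tail of the conditional mean is negligible relative to that of the response. Otherwise it attains no polynomial rate. In the same setting, one additional support point restores efficiency. Lower bounds are also given for three continuous response models and for a bounded model with many covariates.

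## 1. Introduction

Generalized additive models (GAMs; Hastie and Tibshirani, 1990) combine an additive predictor with an exponential family chosen by the analyst. Building on Rathouz and Gao (2009) and Huang (2014), Huang and Zhang (2016) estimate the family as well, by placing masses on the observed responses and tilting them to match each fitted mean. Their Proposition 1 states that, for a fixed spline basis, the estimated coefficients are asymptotically normal with the same covariance as if the family were known.

That proposition assumes bounded covariates and responses, whereas the method is intended for Poisson, normal, gamma and inverse Gaussian data, among others. There are reasons to expect the restriction to be harmless. The coefficients are orthogonal to the reference distribution in every exponential family, and Huang and Rathouz (2017) conclude from this that maximum semiparametric likelihood is efficient. Fung and Huang (2016) prove consistency of a time-series version for a compact response space, and remark that compactness serves to simplify the proof.

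This paper shows that the restriction matters in Poisson regression on a normal covariate. For every $\epsilon>0$, the estimation error there exceeds $n^{-\epsilon}$ with probability tending to one half. The cause is that no fitted mean can exceed the largest observed response. When the largest true mean does so, one observation displaces the whole fit.

We also determine when this happens for count responses with the log link, under the conditions in the Appendix. The estimator is efficient on the event that the true means lie within the range of the data, and has no polynomial rate on the complement. This gives a necessary and sufficient condition for efficiency and a simple repair. In the Poisson example it leads to the exact limit distribution.

The range constraint itself is immediate from the definition of the estimator, and software has to enforce it (Wurm and Rathouz, 2018). Related constraints are familiar in ordinary empirical likelihood. Tsao (2004) bounds coverage probabilities through the convex hull, and Grendár and Špitalský (2017) study the effect of forbidding mass at unobserved outcomes. Chen et al. (2008) enlarge the hull with a pseudo-observation, and our repair is in that spirit. Schennach (2007) shows that empirical likelihood can lose the root-$n$ rate with unbounded moment functions under misspecification. All the models below are correctly specified. To our knowledge, the effect of the range constraint on convergence rates in the exponential tilt model has not been determined before.

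## 2. Model and method

### 2.1. Doubly-nonparametric GAMs

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Let $Z=B(X)\in\mathbb R^q$ collect the basis functions, with first coordinate 1 and redundant columns removed. The basis is fixed except in Section 4.4. For a strictly increasing link $g$, put $\mu_i(\beta)=g^{-1}(\beta^TZ_i)$. The true coefficient is $\beta_*$, and we write
$$\eta=\beta_*^TZ,\qquad \mu=g^{-1}(\eta),\qquad \mu_i=\mu_i(\beta_*).$$
Subscripts in parentheses denote order statistics.

For a distribution $F$, let $F_m$ be its exponential tilt with mean $m$. Write $\theta_F(m)$ for the tilting parameter, $V_F(m)$ for the variance, and $F_m(y)$ for the mass at $y$. For discrete $F$,
$$\theta_F'(m)=\frac1{V_F(m)},\qquad \frac{\partial}{\partial m}\log F_m(y)=\frac{y-m}{V_F(m)}.\tag{1}$$
The model is $Y\mid X\sim G_\mu$ for an unknown $G$, and we put $V=V_G$.

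Let $S$ be the set of observed responses. The doubly-nonparametric estimator $(\hat\beta,\hat F)$ maximizes
$$L(\beta,F)-\frac n2\beta^T\Lambda\beta,\qquad L(\beta,F)=\sum_{i=1}^n\log F_{\mu_i(\beta)}(Y_i),\tag{2}$$
over distributions $F$ with support $S$ and coefficients $\beta$ for which the tilts exist. Here $\Lambda$ is a positive semidefinite penalty matrix. This is the optimization problem of Huang and Zhang (2016) with tied responses merged. The supremum need not be attained, so we allow any estimator that comes within $o_p(1)$ of it.

### 2.2. The range constraint and an extended estimator

Every coefficient that is feasible in (2) belongs to the polyhedron
$$C_n=\{\beta:\ \beta^TZ_i\le g(Y_{(n)})\text{ for all }i\}.$$
The true coefficient lies outside $C_n$ on the event
$$D_n=\{\mu_{(n)}>Y_{(n)}\}.$$
All our lower bounds apply to every point of $C_n$. They therefore hold for local as well as global maximizers, and for any choice of smoothing parameters.

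For count data, let $\tilde\beta$ be a preliminary estimator and put
$$M=\max\Big\{Y_{(n)},\ \big\lceil\max_i\mu_i(\tilde\beta)\big\rceil+1\Big\}.\tag{3}$$
The *extended estimator* $\hat\beta^{+}$ is defined by (2) with $M$ added to $S$. The mass at $M$ is a free parameter, and no term is added to the likelihood.

## 3. Asymptotic theory

The first result holds for any exponential family and any strictly increasing link. All proofs are in the Appendix.

**Proposition 1 (Range constraint).**

(a) *Every $\beta\in C_n$ satisfies*
$$\|\beta-\beta_*\|\ge\frac{\eta_{(n)}-g(Y_{(n)})}{\max_i\|Z_i\|}.$$

(b) *Suppose that $Y$ is unbounded above. Then $\Pr(D_n)\to0$ if*
$$\lim_{t\to\infty}\frac{\Pr(\mu>t)}{\Pr(Y>t)}=0.\tag{4}$$
*The converse holds provided that*
$$\liminf_{m\to\infty}G_m\{y:y<m\}>0.\tag{5}$$

Condition (5) holds for the Poisson and negative binomial families, by their normal and gamma limits.

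The remaining results in this section use Assumptions B1–B4 in the Appendix. These require a nondegenerate count family with the log link, finite moments of all orders, a nonincreasing density for $\mu$ far in its upper tail, and smoothing parameters of order $o(n^{-1/2})$. Assumption B5 is a further tail condition, which holds for a linear predictor with a normal covariate. The score and information for known $G$ are
$$U_n=\sum_{i=1}^n\frac{\mu_i(Y_i-\mu_i)}{V(\mu_i)}Z_i,\qquad J=E\Big\{\frac{\mu^2}{V(\mu)}ZZ^T\Big\}.$$
Let $\beta^\dagger$ be the point of $C_n$ closest to $\beta_*$ in the norm $\|u\|_J=(u^TJu)^{1/2}$.

**Proposition 2 (Behaviour on and off $D_n$).** *Under Assumptions B1–B4:*

(a) *On $D_n^c$, we have $\hat\beta-\beta_*=n^{-1}J^{-1}U_n+o_p(n^{-1/2})$.*

(b) *For every $\epsilon>0$, we have $\Pr\big(D_n\text{ and }\|\hat\beta-\beta_*\|\le n^{-\epsilon}\big)\to0$.*

(c) *If also B5 holds and $\beta^\dagger\to\beta_*$ in probability, then on $D_n$*
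$$\hat\beta=\beta^\dagger+o_p(\|\beta^\dagger-\beta_*\|).$$

Parts (a) and (b), with Proposition 1(b) and the central limit theorem, give the following criterion.

**Corollary (Efficiency or no polynomial rate).** *Under Assumptions B1–B4 and (5), the following are equivalent:*

(i) $\sqrt n(\hat\beta-\beta_*)\to N(0,J^{-1})$ *in distribution;*

(ii) $\hat\beta-\beta_*=O_p(n^{-\epsilon})$ *for some $\epsilon>0$;*

(iii) *the tail condition (4) holds.*

The extended estimator does not need (4).

**Proposition 3 (One additional support point).** *Suppose that B1–B4 hold and that $\tilde\beta-\beta_*=O_p(n^{-a})$ for some $a>0$. Then $\sqrt n(\hat\beta^+-\beta_*)\to N(0,J^{-1})$ in distribution.*

The Poisson working-model estimator is a valid choice of $\tilde\beta$ for every such $G$ (Lemma 7). Huang and Zhang already recommend a preliminary working fit for choosing the smoothing parameters, so the repair adds little computation.

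## 4. Examples

In Sections 4.1–4.3 we take $Z=(1,X)^T$ and $\eta=\alpha+\gamma X$ with $\gamma>0$. Statements about $\hat\beta$ and $\hat\beta^+$ assume B4.

### 4.1. Poisson regression with a normal covariate

**Proposition 4 (Exact rate and limit distribution).** *Let $X\sim N(0,1)$, and let $Y$ given $X$ be Poisson with mean $e^{\alpha+\gamma X}$. Put*
$$r_n=\sqrt{2\log n}\ \exp\Big\{\tfrac12\big(\alpha+\gamma\sqrt{2\log n}\big)\Big\}.$$
*Then $\Pr(D_n)\to1/2$ and, with $\xi\sim N(0,1)$,*
$$r_n\begin{pmatrix}\hat\alpha-\alpha\\ \hat\gamma-\gamma\end{pmatrix}\ \to\ \max(\xi,0)\begin{pmatrix}\gamma\\-1\end{pmatrix}\quad\text{in distribution.}$$

Here $r_n=n^{o(1)}$. In about half of all large samples the estimator is efficient. In the other half the slope is too small and the intercept too large.

It follows that a confidence region for $\beta_*$ that contains $\hat\beta$ and has diameter $O_p(n^{-\epsilon})$ has asymptotic coverage at most one half, whatever its nominal level. The same bound holds for a profile likelihood region, since it lies in $C_n$.

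### 4.2. Two applications of the tail condition

Keep $X\sim N(0,1)$ and the log link, but let the response be negative binomial with fixed dispersion. Since $Y/\mu$ has a gamma limit as $\mu\to\infty$, we have $\Pr(Y>t)\ge c\Pr(\mu>t/2)$ for large $t$. The lognormal tail then gives (4), so $\hat\beta$ is efficient. The same mean model thus gives root-$n$ convergence for the noisier response and no polynomial rate for the Poisson response.

For a Poisson response the threshold can be located. Choose the law of $X$ so that $\Pr(\mu>t)=\exp(1-t^\kappa)$ for $t\ge1$, where $\kappa>0$. Then $\hat\beta$ is efficient if $\kappa>1/2$, and has no polynomial rate if $\kappa\le1/2$.

### 4.3. Continuous responses

**Proposition 5 (Logarithmic rates and inconsistency).** *Let $X$ be standard exponential and put $\delta_n=\inf_{\beta\in C_n}\|\beta-\beta_*\|$.*

(a) *For a normal response with the identity link, or a gamma response with the log link,*
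$$\liminf_{n\to\infty}\Pr\{\delta_n\ge1/(2\log n)\}>0.$$

(b) *For an inverse Gaussian response with the log link and $\gamma>1$,*
$$\delta_n\ge\frac{\gamma(\gamma-1)}{\gamma+1}-o_p(1).$$

In (b) every estimator that satisfies the range constraint is inconsistent. The Fisher information is proportional to $E(\mu^{-1}ZZ^T)$ and is finite and nonsingular, although the marginal mean of $Y$ is infinite.

### 4.4. Bounded covariates and responses

The constraint also limits how uniform the result of Huang and Zhang can be under their own assumptions. Let the coordinates $X^1,\dots,X^d$ of $X$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Put
$$Z=(1,X^1,\dots,X^d)^T,\qquad \eta=d^{-1/2}\sum_{j=1}^dX^j.$$
Let $Y$ given $X$ be binomial with $\lceil e^{2\sqrt d}\rceil$ trials and mean $e^\eta$. Their Assumptions A1–A3 hold for each $d$, with constants that depend on $d$.

**Proposition 6 (Many covariates).** *In this model, if $n\to\infty$ and $d\ge81\log n$, then*
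$$\liminf_{n\to\infty}\Pr\Big\{\inf_{\beta\in C_n}\|\beta-\beta_*\|\ge d^{-1/2}e^{-\sqrt{\log n}}\Big\}\ge\frac12.$$

For $d=\lceil81\log n\rceil$, the Poisson working fit has error $O_p(\sqrt{d/n})$ by Lemma 7. The doubly-nonparametric estimator attains no polynomial rate, even though the sample size is exponential in the number of covariates.

## 5. Discussion

For count models satisfying B1–B4 and (5), condition (4) describes exactly how far the efficiency of the doubly-nonparametric coefficient estimator extends. The loss outside that range is caused by restricting $F$ to the observed responses. Proposition 3 removes it while retaining a full probability model.

Propositions 5 and 6 are lower bounds only. We have not proved analogues of Propositions 2 and 3 for continuous responses, because our argument uses the integer lattice. We have also not treated the limit distribution of $\hat F$ or a growing number of knots.

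## Appendix

### A.1. Regularity conditions

**B1.** The link is $g=\log$. The distribution $G$ lives on $\{0,1,2,\dots\}$, and every $m>0$ is the mean of a tilt of $G$. For some $c_0>0$, we have $G_k(k)\le1-c_0$ for all integers $k\ge1$.

**B2.** The variables $\|Z\|$, $Y$ and $1/\mu$ have finite moments of all orders, and $E(ZZ^T)$ is nonsingular.

**B3.** For some $m_0>0$, the law of $\mu$ restricted to $(m_0,\infty)$ has a nonincreasing density, possibly zero.

**B4.** $\|\Lambda\|=o(n^{-1/2})$.

**B5.** For some $\nu>1$ and $c_1,c_2>0$, we have $E\exp(c_1\|Z\|^\nu)<\infty$ and $\Pr(\eta>t)\ge\exp(-c_2t^\nu)$ for all large $t$.

Any Poisson mixture gives mass at most $e^{-1}$ to a positive integer, so B1 holds for the Poisson and negative binomial families. The models in Sections 4.1 and 4.2 also satisfy B2 and B3.

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write "whp" for "with probability tending to one".

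### A.2. Proof of Proposition 1

If $i$ attains $\eta_{(n)}$ and $\beta\in C_n$, then $(\beta_*-\beta)^TZ_i\ge\eta_{(n)}-g(Y_{(n)})$. This gives (a).

Assume (4). Given $\epsilon>0$, choose $t_0$ such that $\Pr(\mu>t)\le\epsilon\Pr(Y>t)$ for $t>t_0$. With $T=\max_{i<n}Y_i$,
$$\Pr(D_n)\le n\Pr(\mu_n>T)\le\epsilon n\Pr(Y_n>T)+n\Pr(T\le t_0)\le\epsilon+o(1).$$

For the converse, let $h\ge0$. Consider the event that $\mu_i>t$ and $Y_i<\mu_i-h$, while $\mu_j\le t$ and $Y_j\le t-h$ for all $j\ne i$. These events are disjoint in $i$. Hence, for large $t$,
$$\Pr(\mu_{(n)}>Y_{(n)}+h)\ge n\Pr(\mu>t,\,Y<\mu-h)\,\{1-\Pr(\mu>t)-\Pr(Y>t-h)\}^{n-1}.\tag{6}$$
If (4) fails, then $\Pr(Y>t)\le C\Pr(\mu>t)$ along a sequence $t\to\infty$. Take $h=0$ and $n=\lceil1/\Pr(\mu>t)\rceil$. By (5), the right side of (6) stays bounded away from zero. ∎

### A.3. Lemmas for count families

Assume B1–B4, and put $r=c_0/20$. Write $\{m\}$ for the fractional part of $m$, and $\|\cdot\|_1$ for the $\ell^1$ norm of mass functions.

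**Lemma 1.** *For any $F$ on the nonnegative integers, and whenever the tilts exist with finite variance:*

(a) $V_F(m)\ge\{m\}(1-\{m\})$;

(b) $\|F_m-F_{m'}\|_1\le4|m-m'|$;

(c) *if $\|F_m-G_m\|_1\le c_0$, then $V_F(m)\ge\min(m,r)/2$. In particular this bound holds for $V$.*

*Proof.* Part (a) follows from $E(Y-k)(Y-k-1)\ge0$ with $k=\lfloor m\rfloor$.

On one side of $m$, all integers are at distance at least $1/2$. Since $E|Y-m|=2E(Y-m)_+=2E(m-Y)_+$, we get $E|Y-m|\le4V_F(m)$. By (1), $\|\partial_mF_m\|_1\le4$, which gives (b).

If $m$ is within $r$ of a positive integer $k$, then $\|F_m-G_k\|_1\le c_0+4r$. Thus $F_m(k)\le1-8r$ and $V_F(m)\ge2r$. For all other $m$, part (c) follows from (a). ∎

We next truncate. Let $W=1+Y+\mu+1/\mu+\|Z\|$. When B5 is assumed, add $\exp\{(1+\|\beta_*\|)\|Z\|\}$ to $W$. All moments of $W$ are finite. There are therefore integers $R=R_n$ with
$$\log n\le R=n^{o(1)},\qquad E\{W^21(W>R/2)\}\le n^{-8}.$$
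In particular $R^C=n^{o(1)}$ for every fixed $C$. By Markov's inequality, whp
$$W_i\le R/2\quad\text{and}\quad E\{Y_i^21(Y_i>R)\mid X_i\}\le n^{-6}\qquad\text{for all }i.\tag{7}$$
Also, whp $0\in S$ and $Y_{(n)}\ge1$.

Put $\varepsilon_i=Y_i-\mu_i$, and let $\bar\varepsilon_i$ be $\min(Y_i,R)$ minus its conditional mean. On (7) we have $|\varepsilon_i-\bar\varepsilon_i|\le n^{-6}$. Hoeffding's inequality is always applied to the $\bar\varepsilon_i$, conditionally on the covariates.

Let $\mathcal Q$ be the set of arrays $Q=(F_{\mu_i(\beta)})_{i\le n}$ in which $F$ lives on $\{0,\dots,R\}$, $F(0)>0$, and every $\mu_i(\beta)$ is below the largest support point of $F$. This set depends on the data only through the covariates.

**Lemma 2.** *For large $n$ there is $\mathcal N\subset\mathcal Q$, depending only on the covariates, such that $\log|\mathcal N|\le R^6$ and each $Q\in\mathcal Q$ has a $Q'\in\mathcal N$ with $\max_i\|Q_i-Q_i'\|_1\le n^{-3}$.*

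*Proof.* Put $\delta=n^{-4}$. Define anchors
$$k\quad\text{and}\quad k+(1+e^{-j/R})^{-1},$$
for integers $0\le k<R$ and $|j|\le4R^2$. At the anchor 0, interpret $F_0$ as the point mass at zero.

Put $F$ and $F'$ in the same class if they have the same largest support point and if, for each anchor $a$ below that point and each $y$, the masses $F_a(y)$ and $F'_a(y)$ lie in the same cell of a grid of mesh $\delta$. The logarithm of the number of classes is $O(R^4\log n)=O(R^5)$.

Let $F$ and $F'$ be in the same class. Given an admissible mean $m$, let $a$ be the largest anchor not exceeding $m$. If $a$ is an integer or is the last anchor before an integer, then $m-a\le\delta$. Lemma 1(b) then gives $\|F_m-F'_m\|_1=O(R\delta)$.

Otherwise, (1) and Lemma 1(a) give
$$0\le t:=\theta_F(m)-\theta_F(a)\le1/R.$$
Tilt $F'_a$ by $t$, obtaining $F'_{m'}$ for some $m'$. The weights $e^{ty}$ lie in $[1,e]$, so
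$$\|F_m-F'_{m'}\|_1\le2e\|F_a-F'_a\|_1=O(R\delta).$$
Hence $|m-m'|=O(R^2\delta)$, and Lemma 1(b) gives $\|F_m-F'_m\|_1=O(R^2\delta)$.

Finally, the hyperplanes $\beta^TZ_i=\log(j\delta)$, for $i\le n$ and $1\le j\le R/\delta$, cut $\mathbb R^q$ into $n^{O(1)}$ faces. On each relevant face, every $\mu_i(\beta)$ varies by at most $\delta$. Choose one member of $\mathcal Q$ for each pair of class and face that occurs, and apply Lemma 1(b) once more. ∎

Write $P_i=G_{\mu_i}$ and $L_*=\sum_i\log P_i(Y_i)$. Define
$$\Delta(P,Q)=\sum_y\frac{\{P(y)-Q(y)\}^2}{\max\{P(y),Q(y)\}},$$
with $0/0=0$. By the Cauchy–Schwarz inequality, $\|P-Q\|_1^2\le2\Delta(P,Q)$ for probability distributions. The next lemma uses the standard bracketing argument (see Wong and Shen, 1995), with a small exponent to retain the leading constant.

**Lemma 3.** *Whp, for all $Q\in\mathcal Q$,*
$$\sum_i\log Q_i(Y_i)-L_*\le-\tfrac12(1-1/R)\sum_i\Delta(P_i,Q_i)+3R^7.$$

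*Proof.* Let $s=1/R$. Taylor's formula for $t^s$ at 1, together with $t^{s-2}\ge\min(1,t^{-3})$, gives
$$a^{1-s}b^s\le(1-s)a+sb-\frac{s(1-s)}2\,\frac{(a-b)^2}{\max(a,b)}\qquad(a,b\ge0).$$
For $Q'\in\mathcal N$, let $\bar Q_i=Q'_i+n^{-3}$ on $\{0,\dots,R\}$. Summing the inequality over $y$ gives
$$\log E\big[\{\bar Q_i(Y_i)/P_i(Y_i)\}^s\mid X_i\big]\le s(R+1)n^{-3}-\tfrac12s(1-s)\Delta(P_i,\bar Q_i).$$
By Markov's inequality and a union bound, with probability at least $1-e^{-R^6}$ every $Q'\in\mathcal N$ satisfies
$$\sum_i\log\bar Q_i(Y_i)-L_*\le-\tfrac12(1-s)\sum_i\Delta(P_i,\bar Q_i)+2R^7+o(1).$$
If $Q'$ approximates $Q$ as in Lemma 2, then $Q_i\le\bar Q_i$. The result follows because $\Delta$ is 2-Lipschitz in its second argument for $\|\cdot\|_1$. ∎

From now on, $M$ denotes the largest point of $S$. It is $Y_{(n)}$ for $\hat\beta$ and is given by (3) for $\hat\beta^+$. In the second case, (7) gives $\max_i|\mu_i(\tilde\beta)-\mu_i|=o_p(1)$, so whp
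$$\mu_{(n)}+1/2\le M\le R.\tag{8}$$
Thus $M\le R$ whp in both cases. Put
$$\tau(m)=\sum_{y\notin S}(1+y)G_m(y).$$

**Lemma 4.** *Whp there is a distribution $H$ with support $S$ such that, for all $y\in S$ and $1/R\le m\le M-1/n$,*
$$\log H_m(y)\ge\log G_m(y)-3R^7\min\{1,\tau(m)+n^{-2}\}.$$
*Moreover, $\sum_i\tau(\mu_i)\le R^3$ whp.*

*Proof.* We may take $G$ to have mean 1. By (1) and Lemma 1(c), the density ratio $dG_m/dG$ is the function $\exp\{\theta_G(m)y-b\}$, for a normalizing constant $b$, and its exponent is $O(R^2)$ for $0\le y\le R$ and $1/R\le m\le R$.

A union bound over $i$ and $y\le R$ shows that whp $P_i(Y_i)\ge n^{-2}$ for all $i$. Hence $G(Y_i)\ge e^{-R^3}$. Let $H$ be proportional to the restriction of $G$ to $S$, plus a mass $e^{-R^3}$ at $M$.

Any two masses of $H$ have ratio at most $2e^{R^3}$. Its tilts by $2R^3$ and $-2R^3$ therefore have means above $M-1/n$ and below $1/R$, respectively. Thus $|\theta_H(m)|\le2R^3$, and $\log H_m(y)\ge-3R^4$ on $S$. This proves the inequality when $\tau(m)\ge R^{-3}$.

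Suppose that $\tau(m)<R^{-3}$, and put $\zeta=\tau(m)+n^{-2}$. Tilting $H$ by $\theta_G(m)$ gives a distribution $H_{\tilde m}$. It is proportional to the restriction of $G_m$ to $S$, plus a mass of at most $n^{-2}$ at $M$. Consequently
$$\log H_{\tilde m}(y)\ge\log G_m(y)-\zeta\ \ (y\in S),\qquad\|H_{\tilde m}-G_m\|_1\le2\zeta,\qquad|\tilde m-m|\le2R\zeta.$$
For $v$ between $m$ and $\tilde m$ we have $v\ge1/(2R)$, and Lemma 1(b) gives $\|H_v-G_v\|_1=o(1)$. So $V_H(v)\ge1/(4R)$ by Lemma 1(c). By (1),
$$|\log H_m(y)-\log H_{\tilde m}(y)|\le8R^3\zeta,$$
which completes the proof of the inequality.

Let $\lambda_y=\sum_iP_i(y)$. Given the covariates, $y$ is unobserved with probability at most $e^{-\lambda_y}$. When the covariates satisfy (7), the conditional expectation of $\sum_i\tau(\mu_i)$ is therefore at most
$$\sum_{y\le R}(1+y)\lambda_ye^{-\lambda_y}+2n^{-5}=O(R^2).$$
Markov's inequality gives the last claim. ∎

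Lemma 1(a) gives little control when a mean is close to an integer. The next lemma deals with such means.

**Lemma 5.** *Fix $A\ge2$. Whp, for every integer $1\le k\le R$, either no $\mu_i$ is within $R^{-A-2}$ of $k$, or at least $R^A$ of the $\mu_i$ are within $r$ of $k$. Moreover, whp no $\mu_i$ is within $R^{-4}$ of $Y_{(n)}$.*

*Proof.* Let $\pi_k=\Pr(|\mu-k|\le r)$. If $n\pi_k\ge2R^A$, Chebyshev's inequality shows that the second alternative fails with probability at most $2R^{-A}$.

Suppose that $n\pi_k<2R^A$. For the finitely many $k\le m_0+1$, this forces $\pi_k=0$ when $n$ is large. For larger $k$, B3 gives $\Pr(|\mu-k|\le\delta)\le2\delta\pi_k/r$ for $\delta\le r$. The first alternative then fails with probability $O(R^{-2})$. Summing over $k$ proves the first claim.

If $|\mu_i-k|\le r$, then $P_i(k)\le1-c_0+2r$ by Lemma 1(b). Hence
$$E\{(Y_i-k)_+\mid X_i\}=\tfrac12\big\{E(|Y_i-k|\mid X_i)+\mu_i-k\big\}\ge\tfrac12(c_0-3r).$$
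By (7), $\Pr(Y_i>k\mid X_i)\ge c/R$. So whp $Y_{(n)}>k$ for every $k$ that has at least $R^2$ means within $r$. With $A=2$, the first alternative must therefore hold at $k=Y_{(n)}$. ∎

### A.4. Proofs of Proposition 2(a), (b) and Proposition 3

On $D_n$, Lemma 5 and (7) give $\eta_{(n)}-\log Y_{(n)}\ge R^{-5}$ whp. By Proposition 1(a),
$$\inf_{\beta\in C_n}\|\beta-\beta_*\|\ge R^{-6}.\tag{9}$$
This proves Proposition 2(b).

For the other two statements, Lemma 5 and (8) allow us to work on the event $\mu_{(n)}\le M-R^{-4}$. Write $(\hat\beta,\hat F)$ for either estimator, and put
$$\hat u=\hat\beta-\beta_*,\qquad\hat Q_i=\hat F_{\mu_i(\hat\beta)},\qquad\Delta_i=\Delta(P_i,\hat Q_i).$$
All bounds below hold whp on this event.

*Step 1: a preliminary rate.* The pair $(\beta_*,H)$ is feasible, and $L(\beta_*,H)\ge L_*-R^C$ by Lemma 4. The penalty is convex and nonnegative. By B4, its value at $\beta_*$ therefore exceeds its value at $\hat\beta$ by at most $\sqrt n\min(1,\|\hat u\|)$. Lemma 3 yields
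$$\sum_i\Delta_i\le R^C+3\sqrt n\min(1,\|\hat u\|).\tag{10}$$

Let $u=\hat u\min\{1,1/(R\|\hat u\|)\}$, so that $|u^TZ_i|\le1/2$. By (7),
$$\frac{|u^TZ_i|}R\le\mu_i|e^{u^TZ_i}-1|\le|\mu_i(\hat\beta)-\mu_i|\le R\sqrt{2\Delta_i}+n^{-6}.$$
Square and sum, using B2, (10) and $\min(1,\|\hat u\|)\le R\|u\|$. This gives
$$n\|u\|^2\le R^C(1+\sqrt n\|u\|).$$
Hence $\|u\|\le R^Cn^{-1/2}$. It follows that $u=\hat u$ and $\sum_i\Delta_i\le R^C$.

Put $w(m)=m/V(m)$, $w_i=w(\mu_i)$ and $J_n=\sum_i\mu_iw_iZ_iZ_i^T$. Lemma 1(c) gives $w(m)\le C(1+m)$, so $J$ is finite and $J_n/n\to J$. Let $\check\beta=\beta_*+J_n^{-1}U_n$.

Let $\mathcal B$ be a ball about $\beta_*$ of radius $R^Cn^{-1/2}$ that contains $\hat\beta$ and $\check\beta$. On $\mathcal B$ we have $|\mu_i(\beta)-\mu_i|\le R^Cn^{-1/2}$, so $(\beta,\hat F)$ is feasible. By Lemma 1(b), there is a fixed $A\ge2$ such that
$$\sum_i\|\hat F_{\mu_i(\beta)}-P_i\|_1^2\le R^{A-1}\qquad(\beta\in\mathcal B).\tag{11}$$

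*Step 2: all fitted variances are at least $R^{-C}$.* Let $v=\mu_i(\beta)$ with $\beta\in\mathcal B$. If $\mu_i$ is farther than $R^{-A-2}$ from every positive integer, then Lemma 1(a) and $\mu_i\ge2/R$ give $V_{\hat F}(v)\ge R^{-A-2}/4$.

Otherwise, Lemma 5 provides at least $R^A$ indices $j$ with $|\mu_j-v|\le r+o(1)$. By (11) at $\beta_*$, one of them satisfies $\|\hat F_{\mu_j}-G_{\mu_j}\|_1\le R^{-1/2}$. Thus
$$\|\hat F_v-G_v\|_1\le8r+o(1)\le c_0,$$
and Lemma 1(c) gives $V_{\hat F}(v)\ge r/2$.

*Step 3: expansion of the score.* Let $\hat w_i(\beta)$ be the ratio of the mean to the variance of $\hat F_{\mu_i(\beta)}$. By Step 2 and (7),
$$|\hat w_i(\beta)-w_i|\le R^C\big(\|\hat F_{\mu_i(\beta)}-P_i\|_1+n^{-6}\big).$$
Together with (11), this gives
$$\sum_i\{\hat w_i(\beta)-w_i\}^2\le R^C\qquad(\beta\in\mathcal B).\tag{12}$$

For $Q'\in\mathcal N$, let $w'_i$ be the corresponding ratio for $Q'_i$. Hoeffding's inequality and a union bound show that, simultaneously over $\mathcal N$,
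$$\Big\|\sum_i\bar\varepsilon_i(w'_i-w_i)Z_i\Big\|\le R^C\Big\{\sum_i(w'_i-w_i)^2\Big\}^{1/2}.$$
If $Q'$ approximates $(\hat F_{\mu_i(\beta)})_{i\le n}$, then Step 2 gives $|w'_i-\hat w_i(\beta)|\le R^Cn^{-3}$. With (12), we obtain
$$\sup_{\beta\in\mathcal B}\Big\|\sum_i\varepsilon_i\{\hat w_i(\beta)-w_i\}Z_i\Big\|\le R^C.$$
The Cauchy–Schwarz inequality gives the same bound with $\mu_i(\beta)-\mu_i$ in place of $\varepsilon_i$. Therefore, uniformly on $\mathcal B$,
$$\nabla_\beta L(\beta,\hat F)=\sum_i\{Y_i-\mu_i(\beta)\}\hat w_i(\beta)Z_i=U_n-J_n(\beta-\beta_*)+O(R^C).$$

The gradient of the penalty is $o(\sqrt n)$ on $\mathcal B$. Put $e=\hat\beta-\check\beta$ and integrate along the segment from $\check\beta$ to $\hat\beta$. Near-maximality gives
$$-o_p(1)\le-\tfrac12e^TJ_ne+o_p(\sqrt n)\|e\|.$$
Thus $e=o_p(n^{-1/2})$, which proves both statements. ∎

### A.5. Proof of Proposition 2(c)

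Work on $D_n$, with $\hat u$, $\hat Q_i$, $\Delta_i$ and $w$ as above. Put $\rho=\|\beta^\dagger-\beta_*\|_J$. Then $\rho=o_p(1)$ by assumption, and $\rho\ge R^{-7}$ whp by (9). Terms of order $n^{1-c}$ are thus negligible relative to $n\rho^2$.

Obtain $\beta^\circ$ from $\beta^\dagger$ by lowering the intercept by $2/n$. Whp all its means lie in $[1/R,\,Y_{(n)}-1/n]$.

*Step 1: the cost of restricting the support.* By B5 we can choose $\bar m=\exp\{c(\log n)^{1/\nu}\}$ with $\Pr(\mu>\bar m+1)\ge n^{-1/2}$. Then $\bar m+1<R/2$. By B3, the density of $\mu$ is at least $n^{-1/2}/R$ on $(m_0,\bar m+1)$.

For $m\le m'$ and $y\ge0$, (1) gives
$$G_m(y)\le G_{m'}(y)\exp\int_m^{m'}w(v)\,dv.$$
If $m_0+1\le m\le\bar m$, average this over $m'\in[m,m+1/R]$. For smaller $m$, first compare with $m'=m_0+1$. In both cases,
$$G_m(y)\le CR^2n^{1/2}\Pr(Y=y)\qquad(m\le\bar m).$$
As in Lemma 4, $\sum_{y\notin S}(1+y)\Pr(Y=y)$ has expectation $O(R^2/n)$. Hence $\sup_{m\le\bar m}\tau(m)\le n^{-1/3}$ whp.

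Whp, any index with $\mu_i(\beta^\circ)>\bar m$ satisfies $(1+\|\beta_*\|)\|Z_i\|>\log\bar m$. By B5 there are $O_p(n^{1-c})$ such indices. Lemma 4 now gives
$$L(\beta^\circ,H)\ge L(\beta^\circ,G)-O_p(n^{1-c}).\tag{13}$$

*Step 2: the likelihood under $G$.* With $u=\beta-\beta_*$, (1) gives
$$L(\beta,G)-L_*=\sum_i\varepsilon_i\{\theta_G(\mu_i(\beta))-\theta_G(\mu_i)\}-\sum_i\int_0^{u^TZ_i}\mu_i(e^t-1)w(\mu_ie^t)\,dt.$$
On $\|u\|\le1$, the coefficients of $\varepsilon_i$ are bounded by $R^C$ and are $R^C$-Lipschitz in $u$. Hoeffding's inequality on a grid of mesh $1/n$ bounds the first sum uniformly by $R^C\sqrt n$.

For $\|u\|\le\delta\le1$, the second sum differs from $u^TJ_nu/2$ by at most $\|u\|^2\sum_i\omega_i(\delta)$, where
$$\omega_i(\delta)=\mu_i\|Z_i\|^2\sup_{0<|t|\le\delta\|Z_i\|}\Big|\frac{e^t-1}t\,w(\mu_ie^t)-w_i\Big|.$$
By B5 and dominated convergence, $E\omega_i(\delta)\to0$ as $\delta\to0$. It follows that
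$$L(\beta^\circ,G)-L_*=-\tfrac12n\rho^2\{1+o_p(1)\}.$$
The penalty at $\beta^\circ$ is $o_p(\sqrt n)$. Combining this with (13), near-maximality and Lemma 3, we obtain
$$\sum_i\Delta_i\le n\rho^2\{1+o_p(1)\}.\tag{14}$$

*Step 3: from distributions to coefficients.* Fix a large $K$ and let
$$\mathcal I=\{i:\|Z_i\|\le K,\ \Delta_i\le\rho\}.$$
By (14), only $o_p(n)$ indices have $\Delta_i>\rho$. By B5, $\mu$ is unbounded. Hence whp some $j$ with $\Delta_j\le\rho$ has $\mu_j$ in a fixed compact interval lying above $e^{K\|\beta_*\|}+1$.

Let $\hat\theta_i$ be the tilting parameter of $\hat Q_i$, and fix a positive support point $y_1$ of $G$. Comparing the odds of $y_1$ against 0 shows that, uniformly over $i\in\mathcal I$,
$$\hat\theta_j-\hat\theta_i=\theta_G(\mu_j)-\theta_G(\mu_i)+o_p(1)\ge c_K>0.$$
Therefore
$$\hat Q_i(y)=\hat Q_j(y)\frac{\hat Q_i(0)}{\hat Q_j(0)}e^{-(\hat\theta_j-\hat\theta_i)y}\le C_Ke^{-c_Ky}.$$
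Use this tail bound, $\|\hat Q_i-P_i\|_1\le\sqrt{2\rho}$ and the Cauchy–Schwarz inequality. Uniformly over $\mathcal I$,
$$\{\mu_i(\hat\beta)-\mu_i\}^2\le\Delta_i\sum_y(y-\mu_i)^2\max\{P_i(y),\hat Q_i(y)\}=\Delta_i\{V(\mu_i)+o_p(1)\}.$$
The left side thus tends to zero uniformly, so $\mu_i(\hat\beta)-\mu_i=\{1+o_p(1)\}\mu_i\hat u^TZ_i$. Divide by $V(\mu_i)$, sum over $\mathcal I$ and use (14). This gives
$$\hat u^TJ^{(K)}\hat u\le\rho^2\{1+o_p(1)\},\qquad J^{(K)}=E\Big\{\frac{\mu^2}{V(\mu)}ZZ^T1(\|Z\|\le K)\Big\}.$$
Since $K$ is arbitrary and $J^{(K)}\to J$, we have $\|\hat u\|_J^2\le\rho^2\{1+o_p(1)\}$.

Finally, $\hat\beta$ lies in the convex set $C_n$, and $\beta^\dagger$ is the projection of $\beta_*$ on that set. Hence
$$\|\hat\beta-\beta^\dagger\|_J^2\le\|\hat u\|_J^2-\rho^2=o_p(\rho^2).\qquad∎$$

### A.6. Proofs for Section 4

**Lemma 6.** *Let $g=\log$, and let the responses be Poisson, or binomial with success probabilities tending uniformly to zero. Suppose that whp $\mu_{(n)}\ge(\log n)^4$ and $\eta_{(n)}-\eta_{(n-1)}\ge1/\log n$. Then*
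$$\xi_n:=\sqrt{\mu_{(n)}}\,(\eta_{(n)}-\log Y_{(n)})\to N(0,1)\quad\text{in distribution.}$$

*Proof.* Condition on the covariates, and write $m=\mu_{(n)}$ and $l=\log n$. All other means are at most $m-m/(2l)$. By Bernstein's inequality, the probability that any of their responses exceeds $m-m/(4l)$ is at most $n\exp(-cm/l^2)\to0$.

The response with mean $m$ exceeds this level whp, by Chebyshev's inequality, so it equals $Y_{(n)}$. The central limit theorem and the delta method finish the proof. ∎

**Proof of Proposition 4.** Assumption B5 holds with $\nu=2$. Standard results on normal extremes (Leadbetter et al., 1983) give $X_{(n)}-\sqrt{2\log n}\to0$ in probability, and show that $\sqrt{2\log n}\,(X_{(n)}-X_{(n-1)})$ has a standard exponential limit. So Lemma 6 applies, $\Pr(D_n)\to1/2$, and $X_{(n)}\sqrt{\mu_{(n)}}/r_n\to1$ in probability.

Let $z=(1,X_{(n)})^T$. The $J$-projection of $\beta_*$ on the half-space $\beta^Tz\le\log Y_{(n)}$ is
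$$\beta_*-\frac{\max(\xi_n,0)}{\sqrt{\mu_{(n)}}}\,\frac{J^{-1}z}{z^TJ^{-1}z}.$$
This point tends to $\beta_*$, so whp its slope is positive. It then lies in $C_n$ and equals $\beta^\dagger$. Now
$$J=e^{\alpha+\gamma^2/2}\begin{pmatrix}1&\gamma\\\gamma&1+\gamma^2\end{pmatrix},\qquad X_{(n)}\frac{J^{-1}z}{z^TJ^{-1}z}\to\begin{pmatrix}-\gamma\\1\end{pmatrix}.$$
Thus $r_n(\beta^\dagger-\beta_*)$ has the stated limit. Proposition 2(a) and (c), with $r_n=o(\sqrt n)$, give $r_n(\hat\beta-\beta^\dagger)=o_p(1)$. ∎

**The threshold in Section 4.2.** For count data it suffices to check (4) at integers $t$. If $\Gamma$ is an independent gamma variable with shape $t+1$ and scale 1, then $\Pr(Y>t)=\Pr(\mu>\Gamma)$. Hence
$$\frac{\Pr(Y>t)}{\Pr(\mu>t)}=E\exp\{t^\kappa-\max(\Gamma,1)^\kappa\}.$$

If $\kappa>1/2$, the exponent tends to infinity on the event $\Gamma\le t-\sqrt t$. This event has probability bounded away from zero, so (4) holds.

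If $\kappa\le1/2$, the exponent is at most $(t-\Gamma)_+/\sqrt t$. The ratio is then at most
$$1+e^{\sqrt t}(1+t^{-1/2})^{-t-1}\le1+e^{1/2},$$
so (4) fails. The Corollary applies in both cases. ∎

**Proof of Proposition 5.** Note that $\max_i\|Z_i\|=\{1+o_p(1)\}\log n$. In the normal model,
$$\Pr(Y>t-1)\le E\,e^{-\{t-1-\alpha-(Y-\mu)\}/\gamma}=C\Pr(\mu>t)\qquad(t\ge\alpha).$$
Apply (6) with $h=1$ and $t=\alpha+\gamma\log n$, and then Proposition 1(a). For the gamma model, use the same argument with $(\eta,\log Y)$ in place of $(\mu,Y)$. There $Y/\mu$ is independent of $X$ and has all positive moments. This proves (a).

For $m\ge e^\alpha$, the inverse Gaussian density with mean $m$ and fixed shape is at most $Cy^{-3/2}e^{-cy/m^2}$. Thus $E(Y^p\mid X)\le C\mu^{2p-1}$ for $p>1/2$, and $EY^p<\infty$ for $1/2<p<(\gamma+1)/(2\gamma)$. It follows that
$$\log Y_{(n)}\le\Big\{\frac{2\gamma}{\gamma+1}+o_p(1)\Big\}\log n,\qquad\eta_{(n)}=\{\gamma+o_p(1)\}\log n.$$
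Proposition 1(a) gives (b). ∎

**Proof of Proposition 6.** Let $\psi(t)=-\log\Pr(\eta>t)$. A sum of independent uniform variables has a log-concave density and survival function, so $\psi$ is convex. Since $Ee^{s\eta}\le e^{s^2/2}$, we have $\psi(t)\ge t^2/2$ for $t\ge0$.

For $1\le k\le d$, split the coordinates into $k$ blocks, each of size at least $d/(2k)$. A block sum with $b$ terms is symmetric, with variance $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality it exceeds $\sqrt{b/2}$ with probability at least $1/24$. Hence $\psi(\sqrt k/2)\le4k$.

Taking $k=\lceil4t^2\rceil$ gives $\psi(t)\le20t^2$ for $1\le t\le\sqrt d/3$. By convexity,
$$\psi'(t)\le\psi(2t)/t\le80t\qquad(1\le t\le\sqrt d/6).$$

The variables $\psi(\eta_i)$ are independent standard exponentials. Their maximum is $\log n+O_p(1)$, and their top spacing is standard exponential. Since $d\ge81\log n$, whp
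$$\tfrac15\sqrt{\log n}\le\eta_{(n)}\le\tfrac32\sqrt{\log n},\qquad\eta_{(n)}-\eta_{(n-1)}\ge1/\log n.$$
Lemma 6 therefore applies. As $\|Z_i\|\le2\sqrt d$, Proposition 1(a) gives whp
$$\inf_{\beta\in C_n}\|\beta-\beta_*\|\ge\frac{\max(\xi_n,0)}{2\sqrt d}\exp\Big(-\tfrac34\sqrt{\log n}\Big),$$
which proves the result. ∎

For fixed $q$, the last lemma is a standard property of pseudo-likelihood (Gourieroux et al., 1984).

**Lemma 7.** *Under B1 and B2, or in the model of Section 4.4 with $d=O(\log n)$, the maximizer $\tilde\beta$ of $\sum_i(Y_i\beta^TZ_i-e^{\beta^TZ_i})$ satisfies $\|\tilde\beta-\beta_*\|=O_p(\sqrt{q/n})$.*

*Proof.* For unit vectors $u$, the Cauchy–Schwarz inequality gives
$$E\{\mu(u^TZ)^2\}\ge\frac{\{E(u^TZ)^2\}^2}{E\{\mu^{-1}(u^TZ)^2\}}\ge c.$$
The entries of $\mu ZZ^T$ have bounded variances, so whp the smallest eigenvalue of $\sum_i\mu_iZ_iZ_i^T$ is at least $cn$. Since $\max_i\|Z_i\|\le n^{o(1)}$ whp, a bound of the same form holds for the negative Hessian within distance $n^{-1/4}$ of $\beta_*$. The gradient at $\beta_*$ has expected squared norm $O(nq)$. Concavity of the objective gives the result. ∎
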